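\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newcommand\D{\mathbf{D}}
\newcommand\I{\mathbf{I}}
\newcommand\K{\mathbf{K}}
\newcommand\M{\mathbf{M}}
\newcommand\ch{\mathcal{H}}
\newcommand\FS{\Sigma^*}
\newcommand\IS{\Sigma^\infty}
\newcommand\FIS{\Sigma^{*\infty}}

\begin{document}
\title{Every Exotic Random Sequence Breaks\\ Uniform Randomness Conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein bounded the increase in randomness deficiency under a possibly divergent algorithm by the information that the halting sequence has about the input. We prove a pointwise converse, using a corrected definition of this information. Take any computable measure and any infinite sequence that is not one of its atoms, and charge each algorithm its complexity. The largest increase then equals the information, up to an error logarithmic in the sum of the information and the initial deficiency. In particular, a sequence is 2-random iff the deficiency of its image under every algorithm, with respect to the image of the uniform measure, is at most the complexity of the algorithm plus a constant. If these deficiencies are only required to be finite, one obtains a class strictly between 2-randomness and weak 2-randomness.
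\end{abstract}

\section{Introduction}

The randomness deficiency of a sequence $\alpha$ with respect to a semi-measure $P$ is $\D_P(\alpha)=\sup_{x\sqsubseteq\alpha}\log(\M(x)/P(x))$, where $\M$ is the a priori probability. If $P$ is a computable measure and $B$ is a total computable map, then $B$ sends $P$-random sequences to sequences random for the image measure $BP$.

This fails when $B$ may stop printing on some inputs, even if it prints forever on $\alpha$. Epstein~\cite{Epstein} confined the failure to \emph{exotic} sequences. The increase in deficiency is bounded, up to lower order terms and the complexity of $B$ and $P$, by the information $\I(\alpha;\ch)$ that the halting sequence $\ch$ has about $\alpha$. His examples of failure are built from Chaitin's number $\Omega$, and they rely on a computable approximation to it. But an exotic sequence need not be approximable, and it need not compute anything resembling $\ch$. So we ask: \emph{does every exotic random sequence break conservation, and by how much?}

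This article answers the question. To account for the complexity $\K(B)$ of the algorithm, put
\[
\Delta_P(\alpha)=\sup_B\big(\D_{BP}(B(\alpha))-\K(B)\big).
\]
Theorem~\ref{tight} says that for each computable measure $P$ and \emph{every} $\alpha$ that is not an atom of $P$,
\[
\Delta_P(\alpha)=d\pm O_P(\log(d+2)),\qquad\text{where } d=\D_P(\alpha)+\I(\alpha;\ch).
\]
Thus algorithms with no oracle can turn almost all of the information with $\ch$ into deficiency. For the uniform measure $\lambda$ we get a characterization of 2-randomness, with an exponential gap. If $\alpha$ is 2-random, then $\D_{B\lambda}(B(\alpha))\le \K(B)+O_\alpha(1)$ for all $B$. Otherwise, for infinitely many $k$, an algorithm of complexity at most $4\log k+O(1)$ produces deficiency at least $k-O(1)$. Theorem~\ref{gap} extends this dichotomy to semicomputable semi-measures, for sequences Turing equivalent to a random one. We leave the remaining Turing degrees open.

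The proof rests on a compression theorem. For each $k$ we construct $O(k^2)$ algorithms. Every Martin-L\"of random sequence that is not 2-random is, for infinitely many $k$, losslessly shortened by $k$ bits by one of the algorithms for $k$ (Theorem~\ref{compress}). The regularity that $\ch$ sees in $\alpha$ may occur at a position $n$ whose description costs far more than $k$ bits. So the algorithms must not depend on $n$. We achieve this with a tower of expander graphs.

Finally, one cannot always find a \emph{single} algorithm producing infinite deficiency, as one can for $\Omega$. Theorem~\ref{single} shows that the sequences admitting no such algorithm form a class strictly between the 2-random and the weakly 2-random sequences.

\section{Conventions}

We write $\FS$ and $\IS$ for the finite and infinite binary sequences, and $\FIS$ for their union. The empty string is $\perp$, the length of $x$ is $\|x\|$, the prefix order is $\sqsubseteq$, and $\alpha_{\le n}$ is the $n$-bit prefix of $\alpha$. The set $\Gamma_x$ of infinite extensions of $x$ is an \emph{interval of depth} $\|x\|$. Logarithms are binary. Subscripts on $O(\cdot)$ show what the constant may depend on.

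A \emph{semi-measure} is a function $P:\FS\to\mathbb R_{\ge0}$ with $P(\perp)\le1$ and $P(x)\ge P(x0)+P(x1)$. It is a \emph{measure} if these are equalities. For $S\subseteq\FS$, let $P[S]$ be the sum of $P(x)$ over the $\sqsubseteq$-minimal $x\in S$. This set function is countably subadditive, and $P[S']\le P[S]$ if every member of $S'$ has a prefix in $S$. For semi-measures $P,Q$ and $c>0$,
\begin{equation}\label{markov}
P[\{x:Q(x)>cP(x)\}]\le 1/c .
\end{equation}
Semicomputable means computably approximable from below. Let $\M$ be a semicomputable semi-measure that dominates all others up to constant factors, and let $\M^{\ch}$ be its analogue relative to $\ch$. We take $\M(\perp)=\M^{\ch}(\perp)=1$.

An \emph{algorithm} is a monotone map $B:\FS\to\FIS$ for which the relation $y\sqsubseteq B(x)$ is enumerable. For $\alpha\in\IS$, the output $B(\alpha)$ is the supremum of the $B(\alpha_{\le n})$, and it may be finite. The image of $P$ is the semi-measure $BP(y)=P[\{x:y\sqsubseteq B(x)\}]$. It is semicomputable if $P$ is, uniformly in indices. Prefix complexity is $\K$. For algorithms and semi-measures it means the least complexity of an index. For $\alpha\in\FIS$ let
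\[
\D_P(\alpha)=\sup_{x\sqsubseteq\alpha}\log\frac{\M(x)}{P(x)},\qquad
\D_P(\alpha|\ch)=\sup_{x\sqsubseteq\alpha}\log\frac{\M^{\ch}(x)}{P(x)},\qquad
\I(\alpha;\ch)=\D_{\M}(\alpha|\ch).
\]
The last definition is the continuous form of \cite[Proposition~1]{Epstein}. Proposition~\ref{degenerate} explains why we use it in place of the term $\I^\infty$ of that paper.

A sequence $\alpha\in\IS$ is \emph{exotic} if $\I(\alpha;\ch)=\infty$. \emph{Random} means Martin-L\"of random for $\lambda$, and \emph{2-random} means random relative to $\ch$. By the Levin--Schnorr theorem, these are equivalent to $\D_\lambda(\alpha)<\infty$ and $\D_\lambda(\alpha|\ch)<\infty$ respectively. A sequence is \emph{weakly 2-random} if it lies in no null $\Pi^0_2$ class. It is \emph{hyperimmune-free} if each total function it computes has a computable upper bound. See~\cite{DH} for background.

\section{Related Work}

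Conservation inequalities are due to Levin~\cite{Levin74,Levin84}. In~\cite{Levin12} he defines a different deficiency for semi-measures, designed so that conservation always holds. We study the ratio $\D$ used by Epstein~\cite{Epstein}. Our Theorem~\ref{upper} is a version of his Theorem~6. His Theorems~2 and~7 give particular inputs at which conservation fails. They draw on Bienvenu, H\"olzl, Porter and Shafer~\cite{BHPS}, who also prove preservation results for computable semi-measures and for 2-randomness. We know of no earlier lower bound that holds at every random input.

Miller~\cite{Miller} and Nies, Stephan and Terwijn~\cite{NST} characterized 2-randomness without an oracle, by the maximal complexity of infinitely many prefixes. Quantitative versions appear in~\cite{BMSV,Bauwens}. Our proof does not use these characterizations.

Compression by hashing comes from Muchnik's theorem~\cite{Muchnik}. We borrow greedy on-line matching, with rejected requests passed to a further layer, from Musatov, Romashchenko and Shen~\cite{MRS}. It also underlies the short lists of~\cite{BMVZ}. In those results the number of hash values grows with the length of the input. Combining a spectral expander with a small graph found by search is a known way to remove such dependence~\cite{CRVW,CRT,Golowich}. Lemma~\ref{hash} follows this pattern, with the additional property that one family of maps serves all lengths at once.

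Barmpalias and Lewis-Pye~\cite{BL} compress infinite sequences with a computable decoder. In our setting it is the encoder that must be computable. Petrovi\'c~\cite{Petrovic} detects all nonrandom sequences with two computable betting strategies, whose partitions are adapted to the enumeration of a test. Our test is enumerated with $\ch$, so our hash maps have to be fixed in advance.

\section{Randomness Conservation}

This section fixes the information term and proves the upper bound. In~\cite{Epstein}, the $\M$-value of an open set is the sum of $\M$ over its maximal intervals. A lower semicontinuous $t$ is an $\M$-test if each set $\{t>2^m\}$, $m\in\mathbb N$, has $\M$-value below $2^{-m}$. The term $\I^\infty(\alpha;\ch)$ is the logarithm of the sum of all $\ch$-semicomputable $\M$-tests at $\alpha$, with weights of order $2^{-\K(t|\ch)}$. This sum diverges too often.

\begin{prp}\label{degenerate}
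$\I^\infty(\alpha;\ch)=\infty$ for every noncomputable $\alpha\in\IS$.
\end{prp}
\begin{proof}
Let $N=2^{2^n}$, and let $S$ be the $\ch$-decidable set of minimal strings with $\M(x)\le1/N$. Since $\alpha$ is not computable, $\M(\alpha_{\le l})\to0$, so $\alpha$ has a prefix in $S$. Using $\ch$, give each $x\in S$ a rational weight in $[\M(x),2\M(x)]$, and put the strings one by one into the currently lightest of $N$ groups. Each group gets weight at most $4/N$.

For $i\in\mathbb Z/N$, let $G_i$ be the union of the sets $\Gamma_x\setminus\{x0^\infty\}$ over $x$ in group $i$. The maximal intervals of a union of $p$ of the $G_i$ have the form $\Gamma_{x0^l1}$, so this union has $\M$-value at most $4p/N$. Let $t_j$ equal $N/(4i)$ on $G_{j+i}$ for $1\le i\le N$, and $0$ elsewhere. Then $t_1,\dots,t_N$ are $\M$-tests with $\K(t_j|\ch)\le\log N+2\log n+O(1)$, and $\sum_jt_j(\alpha)\ge(N\ln N)/4$. So $\I^\infty(\alpha;\ch)\ge n-2\log n-O(1)$ for all $n\ge1$.
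\end{proof}

The next lemma is standard. With $P=\M$, it shows that our $\I$ still bounds the logarithm of each individual $\ch$-semicomputable $\M$-test, up to a logarithmic error.

\begin{lem}\label{test}
Let $P$ be a semicomputable semi-measure, and let $S_0,S_1,\ldots\subseteq\FS$ be uniformly enumerable with $P[S_k]\le2^{-k}$. There is a constant $c$ such that, whenever $\alpha\in\IS$ has a prefix in $S_k$, all long enough $x\sqsubset\alpha$ satisfy
\[
\M(x)\ge 2^kP(x)/\big(c(k+1)^2\big).
\]
If the $S_k$ are uniformly $\ch$-enumerable, the same holds with $\M^{\ch}$ in place of $\M$.
\end{lem}
\begin{proof}
We may assume that $S_k$ is prefix-free. Indeed, when a string appears, replace it by its extensions of a length greater than any seen so far, omitting those that extend a string already chosen. This preserves the open set generated and does not increase $P[S_k]$.

Let $P_x(z)$ be $P(z)$ if $x\sqsubseteq z$, be $P(x)$ if $z\sqsubseteq x$, and be $0$ otherwise. Then $\sum_k2^{k-1}(k+1)^{-2}\sum_{x\in S_k}P_x$ is a semicomputable semi-measure, so $\M$ dominates it. The argument relativizes.
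\end{proof}

\begin{lem}\label{sum}
Let $P$ be a computable measure, $\alpha\in\IS$, and $d=\D_P(\alpha)+\I(\alpha;\ch)$. If $d$ is finite, then $d-O_P(\log(d+2))\le\D_P(\alpha|\ch)\le d$. Otherwise $\D_P(\alpha|\ch)=\infty$.
\end{lem}
\begin{proof}
The upper bound follows from $\M^{\ch}/P=(\M^{\ch}/\M)(\M/P)$. For the lower bound, let $a$ be zero or a positive integer below $\D_P(\alpha)$, and let $b$ be zero or a positive integer below $\I(\alpha;\ch)$. By~\eqref{markov}, Lemma~\ref{test} applies to $P$ with the sets $\{x:\M(x)>2^kP(x)\}$. Relative to $\ch$, it applies to $\M$ with the sets $\{x:\M^{\ch}(x)>2^k\M(x)\}$. In both cases use $\{\perp\}$ for $k=0$. Both conclusions hold for all long $x\sqsubset\alpha$, so we can multiply them. This gives $\D_P(\alpha|\ch)\ge a+b-2\log((a+1)(b+1))-O_P(1)$.
\end{proof}

In particular, a random sequence is exotic iff it is not 2-random.

\begin{thm}[after~\cite{Epstein}]\label{upper}
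For every algorithm $B$, semicomputable semi-measure $P$, $\alpha\in\IS$, and integer $a>\D_P(\alpha)$,
\[
\D_{BP}(B(\alpha))\le a+\K(B,P,a)+\I(\alpha;\ch)+O(\log(\I(\alpha;\ch)+2)).
\]
\end{thm}
\begin{proof}
For a triple $e=(B,P,a)$, given by indices, let
\begin{align*}
Y_{e,k}&=\{y:\M(y)>2^{a+\K(e)+k}BP(y)\},\\
S_{e,k}&=\{x:\M(x)<2^aP(x)\text{ and $B(x)$ has a prefix in }Y_{e,k}\}.
\end{align*}
By~\eqref{markov}, $\M[S_{e,k}]\le2^aP[S_{e,k}]\le2^aBP[Y_{e,k}]\le2^{-\K(e)-k}$. So the sets $S_k=\bigcup_eS_{e,k}$ satisfy $\M[S_k]\le2^{-k}$. They are uniformly $\ch$-enumerable, because $\ch$ computes $\K$ and every semicomputable semi-measure.

If $a>\D_P(\alpha)$ and $\D_{BP}(B(\alpha))>a+\K(e)+k$, then $\alpha$ has a prefix in $S_k$. Lemma~\ref{test} gives $k-2\log(k+1)\le\I(\alpha;\ch)+O(1)$, which bounds $k$ as required.
\end{proof}

\section{Hashing Infinite Sequences}

An \emph{isometry} is a bijection of $\IS$ such that, for each $n$, two sequences agree in their first $n$ bits iff their images do. A \emph{$k$-hash with head $L\ge k$} is a computable map
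\[
\pi(w\xi)=h(w)\,g_w(\xi)\qquad(w\in\Sigma^L,\ \xi\in\IS),
\]
where $h:\Sigma^L\to\Sigma^{L-k}$ and each $g_w$ is an isometry. Such a map sends every interval of depth $n\ge L$ bijectively onto an interval of depth $n-k$. Lemma~\ref{hash} gives a short list of $k$-hashes such that very few sequences have all their hash values in prescribed small sets.

We use the Margulis--Gabber--Galil graph on $(\mathbb Z/2^n)^2$. It joins $(p,q)$ to the eight points
\[
(p\pm2q,\,q),\quad(p\pm(2q+1),\,q),\quad(p,\,q\pm2p),\quad(p,\,q\pm(2p+1)).
\]
Every eigenvalue of this graph other than the top one has absolute value at most $5\sqrt2$ \cite[Theorem~8.2]{HLW}. By the expander walk bound \cite[Theorem~3.6]{HLW}, a random walk of $t$ steps from a uniform vertex therefore stays inside a given set of density $\delta$ with probability at most $(\delta+5\sqrt2/8)^t$. For $\delta\le1/64$, this is at most
\begin{equation}\label{walk}
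0.9^{\,t}\le2^{-t/7}.
\end{equation}

Read $\xi\in\IS$ as the interleaved binary digits of two 2-adic integers $p,q$, least significant first. The eight formulas then define computable maps $\gamma_1,\dots,\gamma_8$ of $\IS$. Whether such a map flips a given bit depends only on the earlier bits, so it is an isometry. On the first $2n$ bits, these maps induce the graph above, for every $n$.

\begin{lem}\label{hash}
Given $k\ge1$, one can compute $L_k$ and a list of $r_k=O(k^2)$ $k$-hashes $\pi_{k,s}$ with head $L_k$, such that for all clopen $C_1,\dots,C_{r_k}\subseteq\IS$,
\[
\sum_s\lambda(C_s)\le1\quad\Longrightarrow\quad\lambda\Big(\bigcap_s\pi_{k,s}^{-1}(C_s)\Big)\le2^{-k-2}.
\]
\end{lem}
\begin{proof}
Put
\[
t=7(k+3),\quad L=3t,\quad a=t+1,\quad b=2^{11}a,\quad N=2^{L-k},\quad m=\lfloor N/(8a)\rfloor .
\]
Then $N/(16a)\le m\le N/16$. We first find $h_1,\dots,h_b:\Sigma^L\to\Sigma^{L-k}$ such that
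\begin{equation}\label{gadget}
\sum_j|h_j(R)|>bm/2\qquad\text{for all }R\subseteq\Sigma^L\text{ with }|R|=m.
\end{equation}
Choose the $h_j$ at random, fix $R$, and reveal the $bm$ values on $R$ one at a time. Each repeats an earlier value of the same function with conditional probability at most $m/N\le1/16$. So there are at least $bm/2$ repeats with probability at most $2^{bm}16^{-bm/2}=2^{-bm}$. There are at most $2^{Lm}<2^{bm}$ sets $R$. Hence suitable $h_j$ exist, and exhaustive search finds them.

Read $w\in\Sigma^L$ as a list of $t$ of the maps $\gamma_1,\dots,\gamma_8$. Let $g_{i,w}$ apply the first $i$ of them in order. Our hashes are the $ab=O(k^2)$ maps
\[
w\xi\mapsto h_j(w)\,g_{i,w}(\xi),\qquad 0\le i\le t,\quad1\le j\le b,
\]
indexed by $s=(i,j)$.

Given the sets $C_{i,j}$, choose $n\ge1$ so that each is a union of intervals of depth $L-k+2n$. For a vertex $v\in\Sigma^{2n}$, let $T_{i,j}(v)=\{u\in\Sigma^{L-k}:\Gamma_{uv}\subseteq C_{i,j}\}$. Call $v$ \emph{heavy} if $\sum_{i,j}|T_{i,j}(v)|>bm/2$. The average of this sum over $v$ is $N\sum_{i,j}\lambda(C_{i,j})\le N$. So the heavy vertices have density at most $2N/(bm)\le32a/b=1/64$.

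Let $w\xi$ be uniformly distributed, and let $v_i$ be the first $2n$ bits of $g_{i,w}(\xi)$. We must bound the probability that $h_j(w)\in T_{i,j}(v_i)$ for all $i,j$. The vertices $v_0,\dots,v_t$ form a random walk. By~\eqref{walk}, they are all heavy with probability at most $2^{-k-3}$.

Now fix $i$. If $v$ is not heavy, then by~\eqref{gadget} fewer than $m$ strings $w$ satisfy $h_j(w)\in T_{i,j}(v)$ for all $j$. The pair $(w,v_i)$ is uniform on $\Sigma^L\times\Sigma^{2n}$, since each $g_{i,w}$ is an isometry. So the probability that $v_i$ is not heavy and $h_j(w)\in T_{i,j}(v_i)$ for all $j$ is at most $m2^{-L}\le2^{-k-3}/a$. Summing over $i$ and adding the heavy walks gives $2^{-k-2}$.
\end{proof}

\section{Compression by Algorithms}

An algorithm $B$ \emph{shortens $\alpha$ by $k$ bits} if $\beta=B(\alpha)$ is infinite and, for all large $n$ and all $z\in\FIS$,
\[
\beta_{\le n-k}\sqsubseteq B(z)\quad\Longrightarrow\quad\alpha_{\le n}\sqsubseteq z .
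\]
The proof of Theorem~\ref{compress} first uses $\ch$ to assign hash values to the sequences of large deficiency. An algorithm cannot compute this assignment, but it can print a hash and eventually stall whenever that hash was assigned to another input.

\begin{thm}\label{compress}
There is a computable family of algorithms $B_{k,s}$, with $k\ge1$ and $1\le s\le r_k=O(k^2)$, that has the following property. If $\alpha$ is random, $\ell\ge1$ is an integer and $\D_\lambda(\alpha|\ch)>\ell+1$, then some $B_{k,s}$ with $k\ge\ell$ shortens $\alpha$ by $k$ bits.
\end{thm}
\begin{proof}
Let $U_k=\{\omega\in\IS:\D_\lambda(\omega|\ch)>k+1\}$. By~\eqref{markov}, $\lambda(U_k)\le2^{-k-1}$. Write $U_k$ as an increasing union of clopen sets $U_k^t$, $t\ge0$, computable from $k,t$ with $\ch$, such that $U_k^t=\emptyset$ for $t\le k$.

\medskip\noindent\emph{Matching.}
We construct clopen sets $A_{k,s}^t$ of accepted sequences and $R_k^t$ of rejected sequences. They are empty for $t=0$ and increase with $t$. Put $R_0^t=\emptyset$, and let $W_k^t=U_k^t\cup R_{k-1}^t$ be the set of requests at layer $k$. We maintain three conditions.
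\begin{enumerate}
\item[(i)] $W_k^t$ is the disjoint union of $R_k^t$ and the sets $A_{k,s}^t$, $s\le r_k$.
\item[(ii)] $\pi_{k,s}$ is injective on $A_{k,s}^t$.
\item[(iii)] $\pi_{k,s}(R_k^t)\subseteq\pi_{k,s}(A_{k,s}^t)$ for every $s$.
\end{enumerate}
The recursion is on $t$, and on $k$ for fixed $t$. Take the least $n\ge L_k$ such that $W_k^t$, $R_k^{t-1}$ and all $A_{k,s}^{t-1}$ are unions of intervals of depth $n$. Go through the intervals $\Gamma_x\subseteq W_k^t\setminus W_k^{t-1}$ of this depth in lexicographic order. For each $s$, the interval $\pi_{k,s}(\Gamma_x)$ is either disjoint from or contained in the $\pi_{k,s}$-image of the current $s$th accepted set. Add $\Gamma_x$ to that set for the least $s$ giving disjointness. If there is no such $s$, reject $\Gamma_x$. This preserves (i)--(iii).

We show by induction on $k$ that $\lambda(R_k^t)\le2^{-k-2}$. The bound for $k-1$ gives $\lambda(W_k^t)\le2^{-k}$. The clopen sets $C_s=\pi_{k,s}(A_{k,s}^t)$ therefore satisfy
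\[
\sum_s\lambda(C_s)=2^k\sum_s\lambda(A_{k,s}^t)\le1 .
\]
Condition (iii) and Lemma~\ref{hash} give the bound for $k$.

\medskip\noindent\emph{Acceptance.}
Let $\alpha$ and $\ell$ be as in the statement, and fix $t$ with $\alpha\in U_\ell^t$. Suppose that $\alpha$ lies in no $A_{k,s}^t$ with $k\ge\ell$. By (i), $\alpha\in R_k^t$ for all $k\ge\ell$. Only finitely many sets $U_k^{t'}$ with $t'\le t$ are nonempty, and given this finite data the construction needs no oracle. So for our fixed $t$, the sequence of clopen sets $(R_k^t)_k$ is computable. It is then a Martin-L\"of test that $\alpha$ fails, a contradiction. Hence $\alpha\in A_{k,s}^t$ for some $k\ge\ell$ and some $s$.

\medskip\noindent\emph{The algorithms.}
For arbitrary $k,s$, abbreviate $\pi=\pi_{k,s}$ and $A^t=A_{k,s}^t$, and let
\[
X=\bigcup_t\big(\pi^{-1}(\pi(A^t))\setminus A^t\big).
\]
By (ii), $\pi$ is injective on the increasing union $\bigcup_tA^t$. So $X$ is disjoint from this union. Also $X=\bigcup_{z\in E}\Gamma_z$ for a set $E$ that is $\ch$-enumerable, and hence $\Sigma^0_2$, uniformly in $k,s$. Write
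\[
z\in E\iff\exists p\,\forall q\ \phi(z,p,q)
\]
with $\phi$ decidable, and let $(z_i,p_i)_{i\ge1}$ be a computable list of all pairs in $\FS\times\mathbb N$.

On input $\omega$, the algorithm $B_{k,s}$ prints the bits of $\pi(\omega)$ in order. Before printing bit $i$, it waits until it sees that $\omega$ is incomparable with $z_i$ or finds a $q$ for which $\phi(z_i,p_i,q)$ is false. If $\omega\notin X$, every wait ends and $B_{k,s}(\omega)=\pi(\omega)$. If $z\in E$, choose $i$ with $z_i=z$ and $\forall q\,\phi(z_i,p_i,q)$. Then fewer than $i$ bits are printed on every input in $\Gamma_z$.

\medskip\noindent\emph{Verification.}
Take $k,s,t$ with $\alpha\in A_{k,s}^t$. Then $\beta=B_{k,s}(\alpha)=\pi(\alpha)$. Choose $x\sqsubset\alpha$ with $\|x\|\ge L_k$ and $\Gamma_x\subseteq A^t$. By (ii), the compact set $V=\pi^{-1}(\pi(\Gamma_x))\setminus\Gamma_x$ lies in $X$. It is covered by finitely many $\Gamma_z$ with $z\in E$, so the outputs of $B_{k,s}$ on $V$ have length at most some $l$.

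Let $n>\|x\|+l$, and suppose that $\beta_{\le n-k}\sqsubseteq B_{k,s}(\omega)$ with $\omega\in\IS$. Then $\pi(\omega)\in\pi(\Gamma_x)$ and $\omega\notin V$, so $\omega\in\Gamma_x$. Distinct subintervals of $\Gamma_x$ of depth $n$ are mapped onto distinct intervals of depth $n-k$. Hence $\alpha_{\le n}\sqsubset\omega$. The same conclusion for a finite input follows by applying this to all its infinite extensions.
\end{proof}

Since $\sum_kr_kk^{-4}<\infty$, we have $\K(B_{k,s})\le4\log k+O(1)$.

\section{Pointwise Tightness}

Shortening a sequence creates deficiency. Suppose that an algorithm $F$ has $F(\alpha)=\rho\in\IS$, that $FP(\rho_{\le n})\le c2^{-n}$ for all $n$, and that $B_{k,s}$ shortens $\rho$ by $k$ bits. Let $B=B_{k,s}\circ F$ and $\beta=B(\alpha)$. For all large $n$ we have $BP(\beta_{\le n-k})\le FP(\rho_{\le n})\le c2^{-n}$, while $\M(\beta_{\le n-k})\ge2^{k-n-O(1)}$. Therefore
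\begin{equation}\label{gain}
\D_{BP}(B(\alpha))\ge k-\log c-O(1),\qquad\K(B)\le4\log k+O_F(1).
\end{equation}
Theorem~\ref{tight} applies this with $F$ the usual arithmetic coding of a computable measure, as in~\cite{ZL}. Theorem~\ref{gap} applies it with $F$ a Turing reduction.

\begin{thm}\label{tight}
Let $P$ be a computable measure, let $\alpha\in\IS$ satisfy $P(\{\alpha\})=0$, and put $d=\D_P(\alpha)+\I(\alpha;\ch)$. If $d=\infty$, then $\Delta_P(\alpha)=\infty$. Otherwise
\[
\Delta_P(\alpha)=d\pm O_P(\log(d+2)),
\]
and an algorithm of complexity $O_P(\log(d+2))$ attains the supremum to this accuracy.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{upper} with $a=\lfloor\D_P(\alpha)\rfloor+1$. If $\D_P(\alpha)=\infty$, or if $d$ is below a constant depending only on $P$, the identity algorithm gives the lower bound. So assume that $\D_P(\alpha)$ is finite and $d$ is large.

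Assign to each $x$ a closed interval $J_x\subseteq[0,1]$ of length $P(x)$, with $J_x$ divided into $J_{x0}$ on the left and $J_{x1}$ on the right. The endpoints are uniformly computable. Let $\Lambda_y$ be the open dyadic interval $(0.y,\,0.y+2^{-\|y\|})$. Define an algorithm $F$ by letting a nonempty $y$ be a prefix of $F(x)$ iff $J_x\subset\Lambda_y$. Incomparable strings have intervals with disjoint interiors, so $FP\le\lambda$.

Since $\alpha$ is not an atom, the intervals $J_x$, $x\sqsubset\alpha$, shrink to a point $\theta$. This real is Martin-L\"of random. Otherwise it lies in uniformly effectively open sets $V_j\subseteq\mathbb R$ of measure at most $2^{-j}$, and Lemma~\ref{test}, applied to the sets $\{x:J_x\subset V_j\}$, gives $\D_P(\alpha)=\infty$. In particular, $\theta$ is not an endpoint of any $J_x$ or $\Lambda_y$. So $\rho=F(\alpha)$ is the binary expansion of $\theta$, and $\rho$ is random.

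Let $S_j$ be the set of $y$ such that the closure of $\Lambda_y$ lies in the interior of some $J_x$ with $\M^{\ch}(x)>2^jP(x)$. These sets are uniformly $\ch$-enumerable, and $\lambda[S_j]\le2^{-j}$ by~\eqref{markov}. The sequence $\rho$ has a prefix in $S_j$ whenever $j<\D_P(\alpha|\ch)$. By Lemmas~\ref{test} and~\ref{sum}, $\D_\lambda(\rho|\ch)$ is infinite if $d$ is, and is at least $d-O_P(\log(d+2))$ otherwise.

Apply Theorem~\ref{compress} to $\rho$, and then~\eqref{gain} with $c=1$. We obtain $k$ and $B$ with
\[
\D_{BP}(B(\alpha))\ge k-O(1),\qquad\K(B)\le4\log k+O_P(1).
\]
If $d=\infty$, then $k$ can be arbitrarily large, so $\Delta_P(\alpha)=\infty$. Otherwise we can take $k\ge d-O_P(\log(d+2))$. The upper bound forces $k-4\log k\le d+O_P(\log(d+2))$, so $\log k=O_P(\log(d+2))$. Both remaining claims follow.
\end{proof}

\begin{thm}\label{gap}
Let $\alpha\in\IS$ be Turing equivalent to a random sequence, and let $P$ be a semicomputable semi-measure with $\D_P(\alpha)<\infty$, for instance $P=\M$.
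\begin{enumerate}
\item[(a)] If $\alpha$ is not exotic, then $\D_{BP}(B(\alpha))\le\K(B)+O_{\alpha,P}(1)$ for all algorithms $B$.
\item[(b)] If $\alpha$ is exotic, then for infinitely many $k$ there is an algorithm $B$ with $\K(B)\le4\log k+O_\alpha(1)$ and $\D_{BP}(B(\alpha))\ge k-O_{\alpha,P}(1)$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows from Theorem~\ref{upper}. For (b), take a random $\rho$ and algorithms $F,G$ with $F(\alpha)=\rho$ and $G(\rho)=\alpha$. Choose an integer $a$ with $G\lambda\le2^a\M$. Let $Y_j=\{y:\M^{\ch}(y)>2^{j+a}\M(y)\}$, and let $S_j$ be the set of $x$ such that $G(x)$ has a prefix in $Y_j$. The $S_j$ are uniformly $\ch$-enumerable, and $\lambda[S_j]\le G\lambda[Y_j]\le2^{-j}$. Since $\alpha$ is exotic, $\rho$ has a prefix in every $S_j$. So $\D_\lambda(\rho|\ch)=\infty$.

Next, $\M$ dominates $FP$ and $\rho$ is random, so $FP(\rho_{\le n})\le c2^{-n}$ for some constant $c$. Theorem~\ref{compress} and~\eqref{gain} complete the proof.
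\end{proof}

\begin{cor}\label{two}
For every $\alpha\in\IS$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\alpha$ is 2-random.
\item[(b)] There is a constant $c$ with $\D_{B\lambda}(B(\alpha))\le\K(B)+c$ for all algorithms $B$.
\item[(c)] There is a constant $c$ with $\D_{B\lambda}(B(\alpha))\le c\,2^{\K(B)/5}$ for all algorithms $B$.
\end{enumerate}
\end{cor}
\begin{proof}
Lemma~\ref{sum} and Theorem~\ref{gap}(a) show that (a) implies (b), and (b) clearly implies (c). Assume (c). The identity algorithm shows that $\alpha$ is random. If $\alpha$ were not 2-random, it would be exotic by Lemma~\ref{sum}. Theorem~\ref{gap}(b) would then give $k=O_\alpha(k^{4/5})$ for infinitely many $k$.
\end{proof}

\section{Conservation without Uniformity}

Call $\alpha$ \emph{conservative} if $\D_{B\lambda}(B(\alpha))<\infty$ for each algorithm $B$. This is the property that fails in the example of \cite[Theorem~7]{Epstein}. Theorem~\ref{single} shows that some exotic random sequences have it. So the supremum in Theorem~\ref{tight} cannot be restricted to finitely many algorithms, even ones chosen for the particular sequence. The proof of (a) and the first paragraph of the proof of (b) adapt arguments from~\cite{BHPS}.

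\begin{thm}\label{single}
\leavevmode
\begin{enumerate}
\item[(a)] Every hyperimmune-free random sequence is conservative.
\item[(b)] Every conservative sequence is weakly 2-random, and each total function that it computes has an $\ch$-computable upper bound.
\item[(c)] The conservative sequences strictly contain the 2-random sequences and are strictly contained in the weakly 2-random sequences.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Every prefix $y$ of $B(\alpha)$ has $B\lambda(y)>0$, which settles the case of finite $B(\alpha)$. Otherwise there is a computable $u$ such that, for every $n$, $B$ prints $n$ bits on $\alpha$ within $u(n)$ steps. Let $C_y$ be the clopen set of inputs on which $B$ prints $y_{\le n}$ within $u(n)$ steps for all $n\le\|y\|$. Then $\mu(y)=\lambda(C_y)$ is a computable semi-measure, and $\mu\le B\lambda$. By~\eqref{markov}, the sets $\bigcup\{C_y:\M(y)>2^j\mu(y)\}$ form a Martin-L\"of test, so $\alpha$ avoids one of them. Since $\alpha\in C_y$ for all $y\sqsubset B(\alpha)$, we get $\D_{B\lambda}(B(\alpha))\le j$ for some $j$.

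\medskip
(b) Let $\alpha$ be conservative. Suppose $\alpha\in\bigcap_nV_n$, where the $V_n$ are decreasing and uniformly effectively open, and $\lambda(V_n)\to0$. Let $B$ extend its output to $0^n$ once it sees that its input is in $V_n$. Then $B(\alpha)=0^\infty$ and $B\lambda(0^n)\to0$, while $\inf_n\M(0^n)>0$. This contradiction shows that $\alpha$ is weakly 2-random.

Now let $f=\Phi^\alpha$ be total, for an oracle machine $\Phi$. On input $\omega$, let $B$ print the blocks $0^{\Phi^\omega(0)}1,\,0^{\Phi^\omega(1)}1,\dots$ in order, each only after its computation halts. Let $y$ be empty or end in $1$. As $t$ grows, the sets $\{\omega:y0^t\sqsubseteq B(\omega)\}$ decrease to the empty set. So $B\lambda(y0^t)\to0$, while $\inf_t\M(y0^t)>0$. With $\ch$ we can therefore find $t(y)$ such that
\[
\M(y0^{t(y)})>2^{\|y\|}B\lambda(y0^{t(y)}).
\]
Let $y_n$ consist of the first $n$ blocks of $B(\alpha)$. Since $\D_{B\lambda}(B(\alpha))$ is finite, $y_n0^{t(y_n)}$ is not a prefix of $B(\alpha)$ for large $n$. For these $n$ we have $\|y_{n+1}\|\le T(\|y_n\|)$, where $T(l)=l+\max_{\|y\|\le l}t(y)$. The function $T$ is increasing and $\ch$-computable. Iterating it from a large enough constant gives an $\ch$-computable bound on $\|y_{n+1}\|$, and hence on $f(n)$.

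\medskip
(c) The inclusions follow from Corollary~\ref{two} and part (b). Hyperimmune-free random sequences exist by the Jockusch--Soare basis theorem, and no 2-random sequence is hyperimmune-free (Kurtz, Kautz; see~\cite{DH}). So the first inclusion is strict by (a). Barmpalias, Downey and Ng~\cite{BDN} proved that for every $g:\mathbb N\to\mathbb N$, some weakly 2-random sequence computes a function not dominated by $g$. Take a $g$ that dominates all $\ch$-computable functions. By (b), the resulting sequence is not conservative.
\end{proof}

\end{document}
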